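# Scaling Up Robust MDPs at Any Radius: Mean-Preserving Uncertainty Does Not Compound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate dynamic programming for robust Markov decision processes (MDPs) with arbitrary linear features. The guarantee of Tamar, Xu and Mannor requires uncertainty sets of diameter $O(1-\gamma)$, where $\gamma$ is the discount factor. We show that for Lipschitz dynamics with additive noise, only the *mean* of the next state needs a restriction that shrinks with $1-\gamma$. The rest of the transition law may range over a Rényi ball of *any* fixed radius. For a stationary diffusion model, the error of any approximate value function is then at most $2/(1-\gamma)$ times its robust Bellman residual, in an $L^p$ norm of the nominal distribution. For general Lipschitz dynamics the factor is $O((1-\gamma)^{-1-\kappa})$ for every $\kappa>0$. The exponent $p$ depends on neither the discount factor nor the dimension. We use this to build a convex, sampling based planning method of polynomial complexity. In option pricing, our condition on the mean follows from the absence of arbitrage.

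## 1 Introduction

A robust MDP specifies a set of possible transition laws at every state and action, and scores a policy by its worst case [15, 20]. Tamar, Xu and Mannor [25] initiated the study of large robust MDPs with linear function approximation. They proved that projected value iteration converges when a single exploration kernel $\hat P$ dominates every possible kernel $P$:
$$\gamma P\le\beta\hat P\quad\text{for some }\beta<1. \tag{1}$$
They pointed out that (1) is restrictive for $\gamma$ near 1, and left open whether it can be relaxed for general features.

Later work has largely replaced (1) by other hypotheses. Some analyses keep a condition that ties the radius to $1-\gamma$ [5, 24, 27]. Others allow every $\gamma$, but need the features to be nearly closed under Bellman updates [18, 21]. For finite mixtures of kernels, [17] allows any diameter, provided that one can simulate the adversary's policies and approximate their values. Residual minimization needs only the target value function to be approximable, but it *assumes* that the data cover the distributions the adversary can induce [7]. This coverage, or concentrability, is the heart of the matter. An adversary who distorts every step by a constant factor can usually distort the state distribution by a factor exponential in the horizon.

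We prove that for a large class of nonlinear systems, this compounding can occur only through the conditional mean. An adversary who leaves the mean nearly intact may change variances, correlations and the shape of the noise by a constant amount at every step, depending arbitrarily on the state. The law of the trajectory then becomes nearly singular to the nominal one, yet the occupancy measure remains covered by nominal data. Our contributions are as follows.

1. A stability theorem for the robust Bellman equation at any radius, with constants independent of the dimension.
2. A convex policy evaluation method whose error is controlled by the best approximation of the robust value function alone.
3. A robust policy iteration method of polynomial complexity, with no Bellman completeness or concentrability hypothesis.
4. An application to multi-asset options with early exercise, under all arbitrage-free models in a divergence ball.

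## 2 Background

We fix the model and list the known facts that the proofs use.

### 2.1 Robust Markov Decision Processes

The state lies in $\mathbb R^n$, the action set is finite, and the rewards satisfy $|r(x,u)|\le1$. Let $\gamma\in(0,1)$, and call $H=1/(1-\gamma)$ the horizon. Put $\gamma(x,u)=0$ if action $u$ terminates the process at $x$, and $\gamma(x,u)=\gamma$ otherwise.

All functions are Borel. To avoid measurability issues, the uncertainty sets $\mathcal P(x,u)$ are given by countably many Borel kernels. Taking closures in total variation changes none of the operators below. With $Pv=\int v\,dP$, define
$$T^uv(x)=r(x,u)+\gamma(x,u)\inf_{P\in\mathcal P(x,u)}Pv,\qquad T^\pi v(x)=T^{\pi(x)}v(x),\qquad T^*v=\max_uT^uv .$$
The robust value functions $V^\pi$ and $V^*$ are the unique bounded fixed points of $T^\pi$ and $T^*$. They satisfy $-H\le V^\pi\le V^*\le H$. Let $Sh(x)=\gamma\max_u\sup_{P\in\mathcal P(x,u)}Ph$. Each $T\in\{T^\pi,T^*\}$ satisfies
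$$(Tv-Tv')^+\le S(v-v')^+ . \tag{2}$$
Moreover, $T^\pi v(x)$ is concave in $v$. As in [25], we assume that the *inner problem* $\inf_{P\in\mathcal P(x,u)}Pv$ can be solved at a given $(x,u)$.

### 2.2 Divergences and Transport

For $q>1$, the Rényi divergence is $D_q(P\|P')=\frac1{q-1}\log\int(dP/dP')^q\,dP'$. It is nondecreasing in $q$ and bounds the relative entropy $\mathrm{KL}$ from above. Let $\mathcal W$ denote the quadratic Wasserstein distance. The letter $C$ denotes absolute constants. We use three classical facts.

*Entropy duality.* $\mathrm{KL}(\mu\|\nu)=\sup_h\{\mu h-\log\nu e^h\}$, where $h$ ranges over bounded functions.

*Kantorovich duality* [26, Theorem 5.10]. For bounded Lipschitz $\psi$, let $\psi^s(y)=\sup_z\{\psi(z)-|z-y|^2/(2s)\}$ and $\psi^0=\psi$. Then $\mathcal W^2(\mu,\sigma)/(2s)=\sup_\psi\{\mu\psi-\sigma\psi^s\}$. By the Hopf–Lax formula, $\psi^s(y)$ is bounded and Lipschitz in $(s,y)$, and $\partial_s\psi^s=\frac12|\nabla\psi^s|^2$ almost everywhere.

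*Föllmer's drift* [14, 16]. If $W$ is a Brownian motion on $[0,1]$ and $a$ is adapted, the law of $W+\int_0^\cdot a\,ds$ has entropy at most $\frac12\mathbb E\int|a|^2$ relative to Wiener measure $\mathbb P$. Conversely, under any $\mathbb Q$ of finite relative entropy, the coordinate process has this form, with
$$\log\frac{d\mathbb Q}{d\mathbb P}=\int a\,dW+\frac12\int|a|^2,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E\int|a|^2 .$$

## 3 Robust Policy Evaluation

We first state the condition that replaces (1), and prove that it makes the robust Bellman equation stable under the exploration distribution. We then give a convex iteration that exploits this stability, followed by its sampled version.

### 3.1 A Stability Theorem

The first assumption describes the exploration kernel $\hat P$ and the sampling distribution $\nu$. Let $0\le L\le H$ and $\ell=L/H$.

**Assumption 1.** *One of the following holds.*

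*(a) Stationary case. $\hat P$ is the time-one kernel of $dY=F(Y)\,ds+dW$, and $\nu=e^{-U}dx$ is an invariant probability measure of this diffusion. Both $F$ and $\nabla U$ are smooth and $\ell$-Lipschitz.*

*(b) Transient case. $\hat P(x)$ is the law of $F(x)+\zeta$, where $F$ is $(1+\ell)$-Lipschitz. The noise $\zeta$ is a 1-Lipschitz image of a standard Gaussian vector, and has density $e^{-U}$ with $\nabla U$ being $\Lambda$-Lipschitz. For a given initial state $x_0$, we take $\nu=(1-\gamma)\sum_t\gamma^t\hat P^t(x_0)$.*

Neither case requires convexity, reversibility or mixing. In case (b) the time index may be included in the state, which covers finite horizons. Means then refer to the spatial coordinates.

**Assumption 2.** *There are $p_0\ge2$ and $K,b\ge0$ such that, with $q_0=p_0/(p_0-1)$, all $x$, $u$ and $P\in\mathcal P(x,u)$ satisfy*
$$D_{q_0}\big(P\,\|\,\hat P(x)\big)\le K,\qquad \big|\operatorname{mean}(P)-\operatorname{mean}(\hat P(x))\big|^2\le b/H. \tag{3}$$

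None of the constants needs to be small. For example, a mean-preserving $\chi^2$ ball of any radius $\varrho$ satisfies (3) with $p_0=2$, $K=\log(1+\varrho)$ and $b=0$.

The scaling is that of a diffusion observed at intervals of length $h$, discounted at a fixed rate, and measured in units of $\sqrt h$. Then $H$ has order $1/h$. A bounded change of drift moves the mean by $O(\sqrt h)$, whereas a change of volatility has divergence of order one. So $L$, $K$ and $b$ stay bounded as $h\to0$.

Call a Markov kernel $Q$ *admissible* if $P=Q(x)$ satisfies (3) for every $x$. Write $\|\cdot\|$ for the norm of $L^p(\nu)$, and let $q=p/(p-1)$. The main result is the following.

**Theorem 3.** *Let Assumption 1 hold, and choose $p\ge\max\{p_0,2K\}$ and $A$ as follows.*

- *In case (a), $p\ge3+C(1+L)(K+b)$ and $A=2H$.*
- *In case (b), fix $\kappa\in(0,1]$. Let $p$ exceed a threshold depending only on $(p_0,K,b,L,\Lambda,\kappa)$, and let $A=CH^{1+\kappa}$.*

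*Then, for all admissible kernels $Q_0,Q_1,\dots$ and all functions $f_t\ge0$,*
$$\Big\|\sum_{t\ge0}\gamma^tQ_0\cdots Q_{t-1}f_t\Big\|\le A\sup_t\|f_t\|. \tag{4}$$

Constant functions show that $A\ge H$ even without uncertainty. In case (a), robustness therefore costs a larger exponent and a factor of two. Before proving the theorem, we record its consequences for Bellman equations.

**Corollary 4.** *Let Assumptions 1 and 2 hold, with $p$ and $A$ as above. All functions below are bounded.*

*(i) If $h\ge0$, then $\|Sh\|\le2\|h\|$.*

*(ii) If $f_j,h_j\ge0$ and $h_j\le f_j+Sh_{j+1}$ for $0\le j<J$, then $\|h_0\|\le A\max_j\|f_j\|+\gamma^J\sup h_J$.*

*(iii) If $T$ satisfies (2) and $TV=V$, then every $v$ satisfies*
$$\|(v-V)^\pm\|\le A\,\|(v-Tv)^\pm\|,\qquad \|v-V\|\le A\,\|v-Tv\|\le3A\,\|v-V\|.$$

*Proof.* Hölder's inequality and (3) give $Sh\le\gamma e^{K/p}(\hat Ph^p)^{1/p}$. Since $\gamma\,\nu\hat P\le\nu$ and $e^{K/p}\le2$, (i) follows.

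For (ii), fix $\eta>0$ and select admissible kernels with $Sh_{j+1}\le\gamma Q_jh_{j+1}+\eta$. Iterate the inequality, apply (4), and let $\eta\to0$.

For (iii), (2) gives $(v-V)^\pm\le(v-Tv)^\pm+S(v-V)^\pm$, and the same with absolute values. Apply (ii) and let $J\to\infty$. Finally, $|v-Tv|\le|v-V|+S|v-V|$, and (i) applies. ∎

Thus the minimizer of $\|v-T^*v\|$ over *any* class of bounded functions approximates $V^*$ within $3A$ times the best error in that class. Applying (iii) to both $T^*$ and $T^\pi$ also shows that a policy $\pi$ greedy for $v$ satisfies $\|V^*-V^\pi\|\le2A\|v-T^*v\|$.

### 3.2 Proof in the Stationary Case

Write $\mathcal E(\mu)=\mathrm{KL}(\mu\|\nu)$. The chain rule bounds the growth of $\mathcal E$ by the *sum* of the one-step divergences. We show that a Wasserstein potential replaces this sum by an *average*. We then upgrade the entropy bound to an $L^q$ bound.

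Let $Z=F+\frac12\nabla U$, and let $\Theta_s$ be the flow of $Z$. Invariance of $\nu$ means $\operatorname{div}(Ze^{-U})=0$, so $\Theta_s$ is a bijection that preserves $\nu$. For $0\le s\le1$ it is $e^{3\ell/2}$-Lipschitz.

For reversible diffusions, the inequality in the next lemma is known from work on large deviations and gradient flows [12, 13]. We derive it, with a nonreversible term, from the Davies–Gaffney method [9].

**Lemma 5.** *For every probability measure $\sigma$ and Markov kernel $Q$,*
$$\mathcal E(\sigma Q)+e^{-3\ell}\,\mathcal W^2\big(\sigma Q,(\Theta_1)_\#\sigma\big)\le\mathcal E(\sigma)+2\int\mathrm{KL}\big(Q(y)\|\hat P(y)\big)\,\sigma(dy).$$

*Proof.* Let $c=e^{3\ell}$. Take a bounded Lipschitz $\psi$, and set $\psi_s=\psi^{cs}\circ\Theta_s$ for $0\le s\le1$. Almost everywhere,
$$\partial_s\psi_s\ge\tfrac12|\nabla\psi_s|^2+Z\cdot\nabla\psi_s .$$
For $g\in C_c^\infty$, let $g_s(x)=\mathbb E_xg(Y_s)$. This function is smooth, and $g_s$, $\nabla g_s$ and $\partial_sg_s$ are bounded. It solves $\partial_sg_s=\frac12(\Delta-\nabla U\cdot\nabla)g_s+Z\cdot\nabla g_s$. Integration by parts gives
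$$\frac d{ds}\int g_s^2e^{-2\psi_s}d\nu\le-\int|\nabla g_s-g_s\nabla\psi_s|^2e^{-2\psi_s}d\nu+\int Z\cdot\nabla\big(g_s^2e^{-2\psi_s}\big)\,d\nu\le0,$$
since the last integral vanishes. Cutoff errors tend to zero because $Z$ grows at most linearly and $\nu$ is finite. By density in $L^2(\nu)$, every bounded $g$ satisfies
$$\int(\hat Pg)^2e^{-2\psi_1}d\nu\le\int g^2e^{-2\psi}d\nu .$$
Take $g=e^{h/2+\psi}$ with $h$ bounded. Two applications of entropy duality give
$$\sigma Q(h+2\psi)\le2\int\mathrm{KL}(Q\|\hat P)\,d\sigma+2\sigma(\log\hat Pg),$$
$$2\sigma(\log\hat Pg-\psi_1)\le\mathcal E(\sigma)+\log\nu e^h .$$
Add these and take the supremum over $h$ and over $\psi$. ∎

The mean enters through the next lemma. Its point is that the coefficient of $|x-y|^2$ is close to one.

**Lemma 6.** *Let $D=\mathrm{KL}(P\|\hat P(x))<\infty$ and $m=\operatorname{mean}(P)-\operatorname{mean}(\hat P(x))$. For every $y$,*
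$$2\,\mathrm{KL}\big(P\|\hat P(y)\big)\le10D+H|m|^2+(1+7\ell+1/H)\,|x-y|^2 .$$

*Proof.* Tilt Wiener measure by $dP/d\hat P(x)$, evaluated at the endpoint of the diffusion started at $x$. Föllmer's drift yields a process
$$dX=(F(X)+a)\,ds+dW,\qquad X_0=x,\quad X_1\sim P,\quad \alpha^2:=\mathbb E\!\int|a|^2=2D .$$
Let $Y$ solve the same equation with $a=0$. Gronwall's inequality gives $|X_s-Y_s|\le3\int_0^1|a|$. Since $\mathbb E(X_1-Y_1)=m$, we obtain $|\mathbb E\int a|\le|m|+3\ell\alpha$.

Put $\delta=|x-y|$. The process $\tilde X_s=X_s-(1-s)(x-y)$ starts at $y$ and ends at $X_1$. Its drift is $F(\tilde X_s)+a_s+(x-y)+e_s$, where $|e_s|\le\ell\delta$. The entropy bound for drifts and data processing give
$$2\,\mathrm{KL}(P\|\hat P(y))\le\mathbb E\!\int|a+x-y+e|^2\le\alpha^2+2\delta|m|+8\ell\alpha\delta+(1+\ell)^2\delta^2 .$$
Now use $2\delta|m|\le H|m|^2+\delta^2/H$, $\,2\alpha\delta\le\alpha^2+\delta^2$ and $\ell\le1$. ∎

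Fix an absolute constant $C_0\ge1$ with $e^{3\ell}(1+7\ell+1/H)\le1+C_0(1+L)/H$. Define $\theta$ and $\lambda$ by
$$\theta=\frac1{C_0(1+L)},\qquad\frac\lambda{1-\lambda}=\theta\,\frac\gamma{1-\gamma}.$$
Then $\lambda(1+7\ell+1/H)\le e^{-3\ell}$.

**Proposition 7.** *Let $\mathcal E(\mu_0)<\infty$ and $\mu_{t+1}=\mu_tQ_t$, with each $Q_t$ admissible. Put*
$$D_t=\int\mathrm{KL}(Q_t\|\hat P)\,d\mu_t,\qquad B_t=\int|\operatorname{mean}(Q_t)-\operatorname{mean}(\hat P)|^2\,d\mu_t .$$
*For every $\bar t$,*
$$\sum_{t<\bar t}\lambda^t\,\mathcal E(\mu_{t+1})\le\sum_{t<\bar t}\lambda^t\big(\mathcal E(\mu_0)+10D_t+HB_t\big). \tag{5}$$

*Proof.* Let $\sigma_t=(\Theta_t)_\#\mu_0$ and $\mathcal W_t=\mathcal W(\mu_t,\sigma_t)$. Then $\mathcal E(\sigma_t)=\mathcal E(\mu_0)$ and $\mathcal W_0=0$. Couple $X\sim\mu_t$ and $Y\sim\sigma_t$ optimally, and set $Q(y)=\mathbb E[Q_t(X)\mid Y=y]$. Then $\sigma_tQ=\mu_{t+1}$. Lemma 5, convexity of relative entropy and Lemma 6 give
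$$\mathcal E(\mu_{t+1})+e^{-3\ell}\mathcal W_{t+1}^2\le\mathcal E(\mu_0)+10D_t+HB_t+(1+7\ell+1/H)\,\mathcal W_t^2 .$$
In particular, every $\mathcal W_t$ is finite. Multiply by $\lambda^t$ and sum. Each Wasserstein term on the right is absorbed by the corresponding term on the left. ∎

*Proof of Theorem 3(a).* Let $\mu_0$ have a density in $L^q(\nu)$, and let $\mu_{t+1}=\mu_tQ_t$. Write
$$\rho_t=\frac{d\mu_t}{d\nu},\qquad \xi_t(x,\cdot)=\frac{dQ_t(x)}{d\hat P(x)},\qquad M_t=\int\rho_t^q\,d\nu .$$
Under $\nu\otimes\hat P$, the function $\rho_{t+1}$ is the conditional expectation of $\rho_t\xi_t$ given the next state. Hence $M_{t+1}\le e^{(q-1)K}M_t<\infty$.

*Step 1: mix with the nominal chain.* For $c>0$, the measures $(\mu_t+c\nu)/(1+c)$ evolve under the admissible kernels $(\rho_tQ_t+c\hat P)/(\rho_t+c)$, so (5) applies to them. Let $\varphi_c(y)=(y+c)\log(y+c)$, and let
$$G_c(y,z)=\varphi_c(y)-\varphi_c(z)-\varphi_c'(z)(y-z)\ge0 .$$
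After multiplication by $1+c$, the quantities $\mathcal E(\mu_t)$, $D_t$ and $B_t$ of the mixed chain become, respectively,
$$\int G_c(\rho_t,1)\,d\nu,\qquad\iint G_c(\rho_t\xi_t,\rho_t)\,d\hat P\,d\nu,\qquad\text{at most}\quad\frac bH\int\frac{\rho_t^2}{\rho_t+c}\,d\nu .$$

*Step 2: integrate over $c$.* Since $1<q<2$, a multiple $\omega$ of the measure $c^{q-2}dc$ on $(0,\infty)$ satisfies
$$\int\varphi_c''(y)\,\omega(dc)=\int\frac{\omega(dc)}{y+c}=q(q-1)y^{q-2}.$$
Therefore $\int G_c(y,z)\,\omega(dc)=y^q-z^q-qz^{q-1}(y-z)$. Representations of this type are used in [8] to compare contraction coefficients. By Tonelli's theorem, the three quantities in Step 1 integrate to
$$M_t-1,\qquad\text{at most }\ (e^{(q-1)K}-1)M_t,\qquad\text{at most }\ q(q-1)bM_t/H .$$
Integrating (5) thus gives
$$\sum_{t<\bar t}\lambda^tM_{t+1}\le\sum_{t<\bar t}\lambda^t(M_0+\beta M_t),\qquad\beta=10(e^{(q-1)K}-1)+q(q-1)b .$$
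As $q-1=1/(p-1)$, our choice of $p$ ensures $\beta\le\theta/2$. Multiply by $\lambda$, add $M_0$, rearrange, and let $\bar t\to\infty$. The argument can be started at any time $s$, so
$$(1-\lambda)\sum_{t\ge0}\lambda^tM_{s+t}\le\frac{M_s}{1-\beta}. \tag{6}$$

*Step 3: pass from $\lambda$ to $\gamma$.* Add $\mathsf N$ independent variables with law $(1-\lambda)\lambda^t$, $t\ge0$, where $\mathsf N$ is independent with law $\theta(1-\theta)^{j-1}$, $j\ge1$. Generating functions show that the sum has law $(1-\gamma)\gamma^t$. Applying (6) once for each summand yields
$$(1-\gamma)\sum_t\gamma^tM_t\le M_0\,\mathbb E(1-\beta)^{-\mathsf N}=\frac{\theta M_0}{\theta-\beta}\le2M_0 .$$
Let $g$ be the sum in (4). By the inequalities of Hölder and Jensen,
$$\int\rho_0\,g\,d\nu=\sum_t\gamma^t\int\rho_tf_t\,d\nu\le H(2M_0)^{1/q}\sup_t\|f_t\| .$$
Duality between $L^p$ and $L^q$ proves (4). ∎

### 3.3 Proof in the Transient Case

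Here we use coupling by change of measure, due to Arnaudon, Thalmaier and Wang [3]. Altschuler and Chewi [2] observed that in such couplings centered errors cost only a logarithm of the horizon in relative entropy. We need an exponential moment version of their observation, for unbounded errors.

*Proof of Theorem 3(b).* Constants $c,c'$ depend only on $(p_0,K,b,L,\Lambda)$. Fix an initial state $x$ and a time $t\ge1$. Let $X_s$ follow $Q_0,\dots,Q_{t-2}$, and follow $\hat P$ in its last step.

*Step 1: couple the noise.* Write $\zeta=G(W_1)$ with $G$ being 1-Lipschitz. Let $\xi$ be the density of an admissible noise law relative to the law of $\zeta$. Tilt Wiener measure by $\xi\circ G$, evaluated at the endpoint. Föllmer's drift gives $\zeta'=G(W_1+\int a)$ with the perturbed law, and $|\zeta'-\zeta|^2\le\int|a|^2$. For $\eta=1/p_0$,
$$\exp\Big(\tfrac{\eta(1-\eta)}2\int|a|^2\Big)=\xi(\zeta')^\eta\,\exp\Big(-\eta\int a\,dW-\tfrac{\eta^2}2\int|a|^2\Big).$$
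The two factors on the right have expectations at most $e^{\eta K}$ and $1$. Taking square roots and using Cauchy–Schwarz, we get $\mathbb E\exp(\eta|\zeta'-\zeta|^2/8)\le e^{\eta K/2}$. Couplings with this bound can be chosen measurably in the state [26, Corollary 5.22].

We may therefore write
$$X_{s+1}=F(X_s)+\zeta_s+m_s+e_s .$$
Given the past $\mathcal F_s$, the noise $\zeta_s$ has the nominal law and $m_s$ is known, with $|m_s|^2\le b/H$. The error $e_s$ is conditionally centered, and its norm is sub-Gaussian with a constant depending only on $(p_0,K,b)$. Also $m_{t-1}=e_{t-1}=0$.

Expand the square and apply Cauchy–Schwarz, with the sub-Gaussian bounds for $\langle y,e_s\rangle$ and $|e_s|$. This gives $c\ge1$ such that
$$\mathbb E\big[e^{z|y+e_s|^2}\,\big|\,\mathcal F_s\big]\le\exp\big((z+cz^2)|y|^2+cz\big)\qquad(y\in\mathbb R^n,\ 0\le z\le1/c). \tag{7}$$

*Step 2: track $X$ with small shifts.* Let $1/\theta_s=\sum_{i=0}^{t-s-1}(1+\ell)^{-2i}$. Then
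$$\theta_{t-1}=1,\qquad\theta_s=(1+\ell)^2\theta_{s+1}(1-\theta_s),\qquad\theta_s\le\frac1{t-s}+2\ell .$$
Put $Y_0=x$ and
$$\Delta_s=F(X_s)-F(Y_s),\qquad u_s=m_s+\theta_s\Delta_s,\qquad Y_{s+1}=F(Y_s)+\zeta_s+u_s .$$
Then $X_{s+1}-Y_{s+1}=(1-\theta_s)\Delta_s+e_s$, so $Y_t=X_t$. We claim that for $0<\alpha\le1/(8c)$,
$$\mathbb E\Big[\exp\Big(\alpha\sum_{i=s}^{t-1}\theta_i^2|\Delta_i|^2\Big)\Big|\,\mathcal F_s\Big]\le\exp\Big(2\alpha\theta_s|\Delta_s|^2+8c\alpha\sum_{i=s+1}^{t-1}\theta_i\Big).$$
This is clear for $s=t-1$. For the backward induction, use $|\Delta_{s+1}|\le(1+\ell)|(1-\theta_s)\Delta_s+e_s|$, and apply (7) with $z=2\alpha(1+\ell)^2\theta_{s+1}\le8\alpha\theta_{s+1}$. Since $z(1-\theta_s)=2\alpha\theta_s$, the resulting coefficient of $|\Delta_s|^2$ is
$$\alpha\theta_s^2+2\alpha\theta_s(1-\theta_s)+4c\alpha^2\theta_s^2\le2\alpha\theta_s .$$
This proves the claim. As $\Delta_0=0$, it follows that
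$$\mathbb E\exp\Big(\frac\alpha2\sum_{s<t}|u_s|^2\Big)\le\exp\big(c'\alpha(1+\log t+t/H)\big). \tag{8}$$

*Step 3: change measure.* Under the density $\mathcal L=\prod_{s<t}e^{U(\zeta_s)-U(\zeta_s+u_s)}$, the process $Y$ is the nominal chain. Smoothness of $U$ gives
$$U(\zeta+u)-U(\zeta)\le\langle\nabla U(\zeta),u\rangle+\Lambda|u|^2/2 .$$
Taking $u=-w$, exponentiating and integrating shows that $\mathbb Ee^{\langle\nabla U(\zeta),w\rangle}\le e^{\Lambda|w|^2/2}$. Thus $\exp\sum_s\big(2\epsilon\langle\nabla U(\zeta_s),u_s\rangle-2\epsilon^2\Lambda|u_s|^2\big)$ has mean at most one. By Cauchy–Schwarz, for $0<\epsilon\le1$,
$$\mathbb E\mathcal L^{-\epsilon}\le\Big(\mathbb E\exp\Big(3\epsilon\Lambda\sum_{s<t}|u_s|^2\Big)\Big)^{1/2}.$$
By (8), we can fix $\epsilon$, independently of $t$, $H$ and $n$, so that the right side is at most $E_t=(et)^\kappa e^{t/(4H)}$. With $p_2=1+1/\epsilon$, Hölder's inequality gives $\mathbb Eh(X_t)\le E_t\,(\hat P^th^{p_2}(x))^{1/p_2}$ for all $h\ge0$.

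It remains to restore the last step. For $p_1=\max\{p_0,2K\}$ we have $Q_{t-1}f\le2(\hat Pf^{p_1})^{1/p_1}$. Use Jensen's inequality and take $h=f^{p_1}$. For every $p\ge p_1p_2$ this yields
$$Q_0\cdots Q_{t-1}f\le2E_t\,(\hat P^tf^p)^{1/p}.$$
Since $\nu\hat P^t\le\gamma^{-t}\nu$, (4) holds with the constant $1+2\sum_{t\ge1}\gamma^{t/2}E_t\le CH^{1+\kappa}$. ∎

### 3.4 Robust Sandwiched Value Iteration

From now on Assumptions 1 and 2 are in force. Let $\phi$ be any feature map into $\mathbb R^k$ with $|\phi|\le1$. Fix $R\ge H$, and set
$$\mathcal V=\{\phi^\top w:|w|\le R\},\qquad\varepsilon_\pi=\min_{v\in\mathcal V}\|v-V^\pi\| .$$
Fix $\pi$, and write $T=T^\pi$ and $V=V^\pi$.

Theorem 3 does not make $T$ a contraction in $\|\cdot\|$, so the argument of [25] for projected iteration does not apply. Minimizing $\|v-Tv\|$ is a nonconvex problem. We therefore look for $v$ with $Tv_j\le v\le Tv$, which is a convex condition on $v$. Starting from $v_0=0$, let $v_{j+1}$ minimize
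$$\Psi_j(v)=\|(Tv_j-v)^+\|+4A\,\|(v-Tv)^+\| \tag{9}$$
over $\mathcal V$, up to a tolerance $\eta$. We call this *robust sandwiched value iteration* (RSVI). Since $T$ is concave, $\Psi_j$ is convex in $w$. Its second term is a penalty in the spirit of approximate linear programming [10, 11].

**Theorem 8.** *For every $J\ge1$,*
$$\|v_{2J}-V^\pi\|\le52A^2\varepsilon_\pi+4A\eta+8A^22^{-J}+2R\gamma^J .$$

*Proof.* Let $c_0=4A$ and $c_{j+1}=\Psi_j(v_{j+1})$. For every $j$ we have $4A\|(v_j-Tv_j)^+\|\le c_j$, so Corollary 4(iii) gives
$$\|(v_j-V)^+\|\le c_j/4. \tag{10}$$
Let $v^\circ$ attain $\varepsilon_\pi$. Then $(Tv_j-v^\circ)^+\le S(v_j-V)^++|V-v^\circ|$ and $\|v^\circ-Tv^\circ\|\le3\varepsilon_\pi$. Hence
$$c_{j+1}\le\Psi_j(v^\circ)+\eta\le c_j/2+13A\varepsilon_\pi+\eta .$$
So for $j\ge J$ we have $c_j\le\bar c:=26A\varepsilon_\pi+2\eta+4A2^{-J}$.

For the other sign, (2) gives
$$(V-v_{j+1})^+\le(Tv_j-v_{j+1})^++S(V-v_j)^+ .$$
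The first term on the right has norm at most $c_{j+1}$. Applying Corollary 4(ii) from index $2J$ down to $J$ yields $\|(V-v_{2J})^+\|\le A\bar c+2R\gamma^J$. Together with (10), the error is at most $2A\bar c+2R\gamma^J$. ∎

### 3.5 Sampling the Objective

Draw $N$ independent states from $\nu$, and replace the norms in (9) by their empirical versions. In case (b), a draw is obtained by simulating $\hat P$ for a geometric number of steps.

**Proposition 9.** *Let $\tau,\delta\in(0,1)$, let $J\ge2H\log(R/\tau)$, and let*
$$N\ge(3R/\tau)^{2p}\big(k\log(3R/\tau)+\log(4/\delta)\big).$$
*If each sampled objective is minimized to tolerance $\tau$, then with probability at least $1-\delta$,*
$$\|v_{2J}-V^\pi\|\le214A^2(\varepsilon_\pi+\tau).$$

*Proof.* The functions $g=(Tv'-v)^\pm$, for $v,v'\in\mathcal V$, take values in $[0,3R]$. Take a $\tau$-net of the weights with at most $(3R/\tau)^k$ points. By Hoeffding's inequality, with probability at least $1-\delta$, the true and empirical means of $g^p$ differ by at most $\tau^p$ for all pairs of net points. The two norms of $g$ then differ by at most $\tau$.

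Rounding $(v,v')$ to the net changes $g$ by at most $2\tau$ uniformly. So the two norms differ by at most $5\tau$ for all $v,v'$, and the objectives differ by at most $25A\tau$. Theorem 8 now applies with $\eta=51A\tau$. ∎

Each iteration is a Lipschitz convex program in $k$ variables. Its value and a subgradient are obtained from $N$ inner problems. For fixed constants in Assumptions 1 and 2, the total number of samples and inner problems is therefore polynomial in $k$, $H$, $R$, $1/\tau$ and $\log(1/\delta)$. It does not depend on $n$.

### 3.6 Remarks on Assumption 2

**Comparison with (1).** If (1) holds, then $dP/d\hat P\le1/\gamma$, so $\chi^2(P\|\hat P)\le1/(\gamma H)$. The kernels in Assumption 1 have covariance at most $CI$ by the Gaussian Poincaré inequality. Hence (3) holds with $K=\log(1/\gamma)$ and $b=C/\gamma$.

Conversely, if two laws at total variation distance $\Delta$ both satisfy (1), integrating their maximum gives $\gamma(1+\Delta)<1$. Thus a fixed nontrivial set violates (1) for $\gamma$ near 1, whatever exploration kernel is chosen.

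**The condition on the mean is necessary.** Take $n=1$, an integer $H\ge2$, and the standard Gaussian random walk from $0$, with time in the state. Allow the kernel $N(x+m,1)$ with $m>0$, so that $b=m^2H$. The set $E=\{(t,x):t\ge H,\ x\ge mt/2\}$ has $\nu(E)\le e^{-b/8}$. Under the shifted kernel, the expected discounted time spent in $E$ is at least $H\gamma^H/2\ge H/8$. Since $\nu(\{x_0\})=1/H$, any constant in (4) satisfies
$$A\ge\tfrac18H^{1-1/p}e^{b/(8p)} .$$

This is also a statistical obstruction. The rewards $0$ and $-\mathbf 1_E$ have robust values that differ by at least $H/8$ at $x_0$, and one feature represents both exactly. A method that observes rewards only at samples from $\nu$ needs order $e^{b/8}$ samples to distinguish them. For a fixed radius with no constraint on the mean, this is exponential in $H$.

**The exponent must grow with the radius.** For the random walk in $\mathbb R^n$, the kernel $N(x,I/2)$ has $b=0$ and $K\le n$. It gives probability at least $1/3$ to $\{|x|^2\le3nt/4\}$ at each time $t\ge1$, while the nominal probability is $e^{-\Omega(n)}$. Together with the previous example, this shows that $p$ must grow at least linearly in $K+b$ if $A$ is to depend on $H$ alone.

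**Related estimates.** The classical relative of (4) is Krylov's estimate for Itô processes [6], whose exponent and constant depend on the dimension. The entropy bound of [2, Theorem 1.2] holds at a fixed time and grows logarithmically with the horizon. Proposition 7 removes this logarithm by averaging over time. Entropy bounds alone give only a logarithmic modulus of continuity in the Bellman residual, so the passage to $L^q$ is what produces polynomial complexity.

## 4 Robust Approximate Policy Iteration

We now use RSVI as the evaluation step of policy iteration. Let $\pi_0$ be greedy for the zero function. In round $i$, evaluate $\pi_i$ by sampled RSVI with fresh samples, call the output $\tilde V_i$, and let $\pi_{i+1}$ be greedy for $\tilde V_i$. A policy is stored as a weight vector, and its action at a state costs one inner problem per available action.

Let $\varepsilon$ be the supremum of $\varepsilon_\pi$ over policies that are greedy for some member of $\mathcal V$. The proof below follows the error propagation argument of Munos [19], with Theorem 3 supplying the concentrability.

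**Theorem 10.** *With the parameters of Proposition 9, with probability at least $1-J\delta$,*
$$\|V^*-V^{\pi_J}\|\le CA^4(\varepsilon+\tau).$$

*Proof.* Write $V_i=V^{\pi_i}$. With the stated probability, $\|\tilde V_i-V_i\|\le\bar\varepsilon:=214A^2(\varepsilon+\tau)$ for all $i<J$. Put $g_i=T^*V_i-T^{\pi_{i+1}}V_i\ge0$. Greediness and (2) give $g_i\le2S|\tilde V_i-V_i|$, so $\|g_i\|\le4\bar\varepsilon$.

Since $V_i\le T^*V_i$, we have $(V_i-V_{i+1})^+\le g_i+S(V_i-V_{i+1})^+$. Corollary 4(ii) gives $\|(V_i-V_{i+1})^+\|\le4A\bar\varepsilon$. Finally,
$$V^*-V_{i+1}\le\big[g_i+S(V_i-V_{i+1})^+\big]+S(V^*-V_i),$$
and the bracket has norm at most $12A\bar\varepsilon$. Corollary 4(ii) bounds the final error by $12A^2\bar\varepsilon+2H\gamma^J$, and $H\gamma^J\le\tau$. ∎

In case (b), every function satisfies $|g(x_0)|\le H^{1/p}\|g\|$. All of our bounds therefore also control the error at the initial state.

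## 5 Applications

We turn to the two applications considered in [25]: optimal stopping and the pricing of options with early exercise.

### 5.1 Optimal Stopping

Suppose that the only decision is whether to stop and collect $g(x)\in[0,1]$. Assumption 2 then concerns only the continuation kernels. The holder's worst-case value is the fixed point of $v\mapsto\max\{g,\gamma\inf_PPv\}$, and Theorem 10 applies.

The writer faces the worst stopping rule *and* the worst model. The writer's value $\bar V$ is the fixed point of $\bar Tv=\max\{g,\gamma\sup_PPv\}$. For this problem policy iteration is unnecessary.

**Proposition 11.** *Run sampled RSVI with the operator $Tv=-\bar T(-v)$, and let $v$ be the negative of its output. With probability at least $1-\delta$,*
$$\|v-\bar V\|\le214A^2\Big(\min_{v'\in\mathcal V}\|v'-\bar V\|+\tau\Big).$$
*In case (b), every bounded $v$ also certifies the upper bound $\bar V(x_0)\le v(x_0)+H^{1/p}A\,\|(\bar Tv-v)^+\|$.*

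*Proof.* The operator $T$ is concave, satisfies (2), and has $|T0|\le1$. These are the only properties used in Theorem 8 and Proposition 9. The certificate is Corollary 4(iii) for $\bar T$. ∎

### 5.2 Option Pricing

Consider $n$ assets and $H\ge2$ exercise periods of length $h=1/H$. The nominal model is risk-neutral Black–Scholes, with a covariance matrix $\hat\Sigma$ whose eigenvalues lie in $[1/s,s]$. Up to a deterministic term, one period's log-return is $Y=\sqrt h\,\hat\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian.

Take as state the date and the running sum of the $\zeta$'s. This is case (b), with $F$ the identity, $L=0$ and $\Lambda=1$. Set $\gamma=1-1/H$ and terminate at maturity. Multiply the present value of the payoff at date $t$ by $\gamma^{-t}\le4$. Any bounded nonnegative payoff then fits Section 5.1 after rescaling.

Another law $P$ for $\zeta$ is *risk-neutral* if $\mathbb E_Pe^{Y_i}=\mathbb Ee^{Y_i}$ for every asset $i$. This is the martingale condition that an arbitrage-free pricing model must satisfy. It implies our condition on the mean.

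**Proposition 12.** *If $P$ is risk-neutral and $D_{q_0}(P\|N(0,I))\le K$, then $|\operatorname{mean}(P)|^2\le b/H$, where $b$ depends only on $(p_0,K,s)$.*

*Proof.* Let $m=\operatorname{mean}(P)$. For a unit vector $w$, put $\Psi=\sum_iw_i(e^{Y_i}-Y_i)$. Risk neutrality and Hölder's inequality give
$$\sqrt h\,|w^\top\hat\Sigma^{1/2}m|=|\mathbb E_P\Psi-\mathbb E\Psi|\le e^{K/p_0}\|\Psi-\mathbb E\Psi\|_{p_0},$$
where norms are taken under the Gaussian law. Pisier's inequality [22] states that $\|\Psi-\mathbb E\Psi\|_{p_0}\le C\sqrt{p_0}\,\|\nabla\Psi\|_{p_0}$. By Minkowski's inequality,
$$\|\nabla\Psi\|_{p_0}^2\le hs\sum_iw_i^2\,\|e^{Y_i}-1\|_{p_0}^2\le c(p_0,s)\,h^2 .$$
Take the supremum over $w$, and use $\hat\Sigma\succeq I/s$. ∎

Consequently, Theorem 10 and Proposition 11 apply to every set of risk-neutral models inside a Rényi ball. The exponent $p$ is independent of the number of assets and of the number of exercise dates.

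This includes uncertain volatility and correlation [4, 23], for which high-dimensional numerical methods are an active subject [1]. Let $\Sigma$ be a possible covariance matrix and put $a=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. Suppose that $a\succeq\underline aI$, with $0<\underline a\le1$, and that $\|a-I\|_F\le\varrho$. The risk-neutral law of $\zeta$ is $N(m,a)$, where $m=-\frac12\sqrt h\,\hat\Sigma^{-1/2}\operatorname{diag}(\Sigma-\hat\Sigma)$. For $\epsilon=q_0-1=1/(1+2\varrho)$,
$$D_{q_0}=\frac{q_0}2m^\top\big(I-\epsilon(a-I)\big)^{-1}m-\frac12\log\det a-\frac1{2\epsilon}\log\det\big(I-\epsilon(a-I)\big)\le\varrho^2\big(s^3+1/\underline a\big).$$
Here we used $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$, and $y-1-\log y\le(y-1)^2/(2\underline a)$ for $y\ge\underline a$.

The exponent is thus governed by the Frobenius radius $\varrho$. This radius stays bounded when bounded uncertainty affects a fixed number of factors. It grows like $\sqrt n$ if all $n$ volatilities are uncertain by a constant fraction.

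## 6 Conclusion

For Lipschitz systems with additive noise, the domination condition of [25] can be replaced by a divergence bound of arbitrary size together with a diffusive bound on the mean. Under this condition, nominal data control the robust Bellman equation with essentially the non-robust dependence on the horizon. Convex methods then solve it with arbitrary features, up to an error governed by how well the value functions can be approximated. Without the bound on the mean, exponentially many nominal samples can be necessary.

The results assume nondegenerate noise and a solver for the inner problem, and the degree of the polynomial grows with the radius. We do not know whether the factor $H^\kappa$ in the transient case can be removed.
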